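# Frequency Condensation in Symmetrized Quantum Fourier Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetry divides the frequencies of a quantum Fourier model into orbits, and exponentially large orbits have been proposed as a remedy for vanishing expressivity. We ask whether any choice of parameters can place an appreciable part of the output on such orbits. For a finite group $G$ acting independently on $m$ blocks of inputs, we determine the exact exponential rate of the largest attainable Fourier power. The outcome depends on parity. If $|G|$ is odd, circuits on a fixed number of qubits keep constant power on orbits of nearly maximal growth rate. In general, only the largest odd-order quotient of $G$ contributes. Invariance under permutations of the blocks forces almost all blocks to share one frequency. For scalar inputs of bandwidth $L\ge2$, the largest power on frequencies with at least $k$ exceptional coordinates is $\exp[-(1+o(1))\,2^{1-L}\sin^{2L}(\pi/2L)\,k^L/m^{L-1}]$ when $m^{1-1/L}(\log m)^{1/L}\ll k\ll m$. The same law holds for the hyperoctahedral group, and explicit $L$-layer circuits attain it.

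## I. Introduction

Geometric quantum machine learning builds the symmetries of a task into the model [1,2]. For data re-uploading circuits, whose outputs are finite Fourier series [3], the effect of a symmetry can be read from the spectrum. Wang, Lisser, Sreekumar, and Toffano [4] showed that an invariant quantum Fourier model (QFM) has one *symmetrized coefficient* for each frequency orbit. For an averaged model with 2-design layers, its variance is the sum of the coefficient variances over the orbit. The exponentially large orbits of the hyperoctahedral group can thus offset the decay known as *vanishing expressivity* [5]. They point out that this gain refers to a normalized basis and does not raise the variance of the output itself.

This leaves open what training can achieve. Without symmetry, a circuit can output $\cos(\omega\cdot x)$ for any frequency of its Pauli encoding. Averaging this function over a group reduces its power by roughly the orbit size. A different circuit, however, might spread constant power over many large orbits. We therefore ask: *how large can the orbits that carry the output of an invariant model be?*

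Earlier limits on Fourier coefficients mostly concern random parameters [5,6]. Sulimov and Lehmann [7] give bounds valid for all parameters, for one scalar input first uploaded to a product state. Closest to our setting, Chen et al. [8, Lemma 3.4], building on Ref. [9], show that bounded multilinear functions on a solid cube have exponentially decaying weight at high degree. In our language, this covers sign flips with one upload per variable. To our knowledge, the dependence on the group has not been studied.

We first let a group $G$ act independently on $m$ blocks. The largest attainable power is then given, up to a polynomial factor, by a convex program on one block. Its solution shows that elements of 2-power order confine the spectrum to the frequencies they fix, and that nothing else obstructs large orbits. For example, cyclic symmetry within triples of inputs allows orbit growth arbitrarily close to $3^m$. Full permutation symmetry within the same triples allows only $e^{o(m)}$. The special role of even order is known for real orbit spaces [10,11], and we show that it decides the expressivity of quantum circuits.

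We then allow permutations of the blocks. Almost all blocks must now carry the same frequency, an effect we call *frequency condensation*. For scalar inputs we find its tail law, including the leading constant. Permutations alone, sign flips alone, and the full hyperoctahedral group all have the same constant.

Section II defines orbit power. Section III treats independent block symmetries, and Section IV treats permutations. The appendices contain the proofs.

## II. Orbit Power Framework

The input $x=(x_1,\dots,x_m)$ consists of blocks $x_j\in\mathbb T^b$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. A QFM outputs
$$f(x)=\langle0|U(x)^\dagger\hat O\,U(x)|0\rangle .$$
The circuit $U$ alternates trainable unitaries with diagonal encoding layers $|l\rangle\mapsto e^{-ix\cdot\lambda_l}|l\rangle$, which may differ from layer to layer. We assume an integer spectrum and $\|\hat O\|\le1$.

Let $\mathcal S$ be a group of signed permutations of the coordinates. The averaged model has the Fourier orbit decomposition [4]
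$$F(x)=\frac1{|\mathcal S|}\sum_{g\in\mathcal S}f(gx)=\sum_\nu a_\nu\,\phi_{[\nu]}(x),\qquad \phi_{[\nu]}(x)=\frac1{|[\nu]|}\sum_{\omega\in[\nu]}e^{-i\omega\cdot x},$$
where $\nu$ runs over orbit representatives. Its Fourier coefficients are $\hat F(\omega)=a_\nu/|[\nu]|$ for $\omega\in[\nu]$.

We say that $F$ has *bandwidth* $L$ if $\hat F$ is supported on $Q^m$, where $Q=\{-L,\dots,L\}^b$. This holds whenever each coordinate enters through at most $L$ Pauli rotations such as $R_Z(x)=e^{-ixZ/2}$. Let $\mathcal M(\mathcal S,L)$ be the set of invariant models of bandwidth $L$, on any number of qubits and with any trainable unitaries.

**Definition 1 (Orbit power).** The power of an orbit is $|a_\nu|^2/|[\nu]|$. More generally, for a set $\mathcal E$ of frequencies,
$$P_F[\mathcal E]=\sum_{\omega\in\mathcal E}|\hat F(\omega)|^2 .$$

The total power is $\mathbb E_x|F|^2\le1$, with $x$ uniform. The quantity $P_F[\mathcal E]$ is the mean squared error caused by deleting $\mathcal E$, so it does not depend on how the orbit basis is normalized.

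Our upper bounds use only invariance, bandwidth, and $|F|\le1$. They apply equally to randomized encoding [4], twirling, and equivariant circuits. For an unnormalized observable they are multiplied by $\|\hat O\|^2$.

## III. Independent Block Symmetries

Fix a subgroup $G$ of the hyperoctahedral group $B_b$, and let $\mathcal S=G^m$ act blockwise. The symmetrized Chebyshev model of Ref. [4] is the case $b=1$, $G=\{\pm1\}$.

### A. Exact decay rate

Let $\mathcal O$ be the set of $G$-orbits in $Q$. The *type* of $\omega\in Q^m$ is the empirical distribution $\tau$ of $[\omega_1],\dots,[\omega_m]$ on $\mathcal O$. It determines the orbit size, since $|[\omega]|=\prod_o|o|^{m\tau(o)}$.

Call a trigonometric polynomial $q$ on $\mathbb T^b$ *admissible* if it takes values in a finite-dimensional complex Hilbert space, is $G$-invariant, has spectrum in $Q$, and satisfies $\|q(x)\|\le1$. Define
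$$\mu_q(o)=\sum_{\xi\in o}\|\hat q(\xi)\|^2,\qquad \delta(q)=1-\mathbb E_x\|q(x)\|^2 .$$
The set $\mathcal C$ of all $\mu_q$ is convex, by taking direct sums. It is compact because dimension $|Q|$ suffices. Put
$$I(\tau)=\min_{\mu\in\mathcal C}\ \sum_{o\in\mathcal O}\tau(o)\log\frac{\tau(o)}{\mu(o)}. \tag{1}$$

**Theorem 2 (Exact rate).** *There is $C=C(G,b,L)$ such that, for every $m$ and every type $\tau$,*
$$(m+1)^{-C}e^{-mI(\tau)}\le\sup_{F\in\mathcal M(G^m,L)}P_F[\text{type }\tau]\le e^{-mI(\tau)} .$$

The proof is in Appendix B. The circuits used for this lower bound may be large, although their outputs have bandwidth $L$. The rate vanishes exactly when $\tau=\mu_q$ for an admissible $q$ with $\|q(x)\|\equiv1$. Our question thus becomes one about invariant polynomial unit vectors.

### B. The role of odd order

Let $N$ be the subgroup generated by the elements of $G$ whose order is a power of two. It is the smallest normal subgroup of odd index. Define
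$$\Lambda=\{\xi\in\mathbb Z^b:\ g\xi=\xi\ \text{ for all }g\in N\},\qquad r=\max_{\xi\in\Lambda}|G\xi| .$$
The lattice $\Lambda$ is $G$-stable, and $r$ is an odd integer.

**Theorem 3 (Growth of populated orbits).** *Let $0<\eta<1$.*

*(a) For every $L$ there is $c>0$ such that, for all large $m$ and all $F\in\mathcal M(G^m,L)$,*
$$P_F\big[\omega_j\notin\Lambda\text{ for at least }\eta m\text{ blocks}\big]\le e^{-cm},\qquad P_F\big[\,|[\omega]|\ge(r+\eta)^m\big]\le e^{-cm}.$$

*(b) There are $n=n(G)$ and $L=L(G,\eta)$ with the following property. For every $m$, some exactly $G^m$-invariant $n$-qubit QFM of bandwidth $L$, with at most $L$ encoding layers per block, satisfies*
$$P_F\big[\,|[\omega]|\ge r^{(1-\eta)m}\big]\ge2^{-n-2}.$$

The proof is in Appendix C. The theorem identifies $r$ as the exact growth rate of the orbits that a model can populate. If $|G|$ is odd, then $r=|G|$. If $G$ is generated by involutions, then $r=1$. Table I also shows an intermediate case.

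| Action of $G$ on one block | Largest available orbit | Populated rate $r$ |
|---|---|---|
| Sign flip of one input | 2 | 1 |
| Cyclic shifts of three inputs | 3 | 3 |
| All permutations of three inputs | 6 | 1 |
| Rotations of a tetrahedron, acting on six edge inputs | 12 | 3 |

*Table I. Orbit growth per block at sufficiently large fixed bandwidth.*

## IV. Permutation Symmetry

### A. Frequency condensation

We now take $\mathcal S=G^m\rtimes S_m$, where $S_m$ permutes the blocks. Trivial $G$ describes an unordered set of $m$ points. The case $b=1$, $G=\{\pm1\}$ gives $B_m$.

**Theorem 4 (Condensation).** *For every $G$, $L$, and $0<\eta<1$, there is $c>0$ such that the following holds for all large $m$. Every $F\in\mathcal M(G^m\rtimes S_m,L)$ has power at most $e^{-cm}$ outside the frequencies in which at least $(1-\eta)m$ blocks equal one common $G$-fixed vector.*

The proof is in Appendix D. The remaining orbits have size at most $\sum_{k\le\eta m}\binom mk|Q|^k$, and $\eta$ is arbitrary. Exponentially large orbits therefore carry exponentially small power, whatever the parity of $|G|$. The reason is that permutation invariance replaces the vector polynomials in Eq. (1) by scalar ones, and a scalar trigonometric polynomial of constant modulus has only one frequency.

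### B. Exact tail for scalar inputs

Let $b=1$. For $\mathcal S=\mathbb Z_2^m$ or $B_m$, let $\operatorname{wt}(\omega)$ count the nonzero coordinates of $\omega$. For $\mathcal S=S_m$, let it count the coordinates that differ from a most frequent value. Set
$$s=\sin\frac{\pi}{2L},\qquad \kappa=\frac{2^{1-1/L}}{s^2},\qquad k_*=\kappa\,m^{1-1/L}.$$
Note that $1\le\kappa\le2L^2$.

**Theorem 5 (Tail law).**

*(a) Fix $L\ge2$ and let $\mathcal S$ be $S_m$, $\mathbb Z_2^m$, or $B_m$. If $k=o(m)$ and $(k/k_*)^L/\log m\to\infty$, then*
$$\sup_{F\in\mathcal M(\mathcal S,L)}P_F[\operatorname{wt}\ge k]=\exp\!\big[-(1+o(1))(k/k_*)^L\big].$$

*(b) Fix $L\ge2$, and let $k\to\infty$ with $k=o(m)$. There is a $B_m$-invariant QFM on $m+1$ qubits, with $L$ encoding layers $\bigotimes_jR_Z(x_j)$ and a single-qubit Pauli observable, such that, for either definition of the weight,*
$$P_F[\operatorname{wt}\ge k]\ge\big(\tfrac12-o(1)\big)\exp\!\big[-(1+o(1))(k/k_*)^L\big].$$

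*(c) For $\mathcal S=\mathbb Z_2^m$ or $B_m$ and all $m,L,k\ge1$, every $F\in\mathcal M(\mathcal S,L)$ satisfies*
$$P_F[\operatorname{wt}\ge k]\le\exp\!\big[-(k/(20k_*))^L\big].$$

The proof is in Appendix E. For two Pauli encoding layers, the exponent in (a) is $k^2/(8m)$. For fixed $L\ge2$, the hyperoctahedral group has orbits of size $(2L+1)^{m-o(m)}$, but constant power reaches only orbits of size $\exp(m^{1-1/L+o(1)})$.

Part (c) is uniform in $L$, which lets us locate the number of uploads at which condensation ends.

**Corollary 6 (Upload threshold).** *Let $\mathcal S=\mathbb Z_2^m$ or $B_m$, and fix $0<\alpha<1$ and $0<\varepsilon<1/2$. If $L\le(\frac12-\varepsilon)\log m/\log\log m$, then $P_F[\operatorname{wt}\ge\alpha m]\to0$ uniformly over $\mathcal M(\mathcal S,L)$. If $L\ge(\frac12+\varepsilon)\log m/\log\log m$, an invariant circuit with at most $L$ Pauli encoding layers attains $P_F[\operatorname{wt}\ge\alpha m]\ge\frac12-o(1)$.*

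## V. Conclusion

The orbits available in a spectrum can be much larger than those a model can use. For independent block symmetries, the usable growth rate comes from the largest odd-order quotient of the group. For the symmetric and hyperoctahedral groups, the spectrum condenses for every choice of parameters. At fixed bandwidth, neither training nor ancilla qubits can turn the variance gain on their exponentially large orbits into output power.

These results concern attainable functions and make no claim about optimization. We have not made the constants $n(G)$ and $L(G,\eta)$ explicit, and a classification for arbitrary subgroups of $B_m$ remains open.

## Appendix A: Polynomial states

We use Schmüdgen's theorem [12] in the following form. If $A$ is a finitely generated commutative real algebra and $\operatorname{Hom}(A,\mathbb R)$ is compact, then every element strictly positive on $\operatorname{Hom}(A,\mathbb R)$ is a sum of squares in $A$. The compactness argument below is the torus version of a standard fact about real orbit spaces [10,11].

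**Lemma 7.** *Let $A$ be the algebra of real $G$-invariant trigonometric polynomials with spectrum in $\Lambda$. Every element of $A$ that is strictly positive on $\mathbb T^b$ is a sum of squares in $A$.*

*Proof.* The algebra $A$ is finitely generated by Noether's theorem, and its complexification is $\mathbb C[\Lambda]^G$. The group algebra $\mathbb C[\Lambda]$ is integral over this ring. Hence every $\chi\in\operatorname{Hom}(A,\mathbb R)$ extends to a character of $\mathbb C[\Lambda]$. Such a character is evaluation at a point $x+iy$ with $x,y\in\operatorname{span}_{\mathbb R}\Lambda$.

For $a\in A$ we have $a(x-iy)=\overline{a(x+iy)}=\chi(a)$. Invariants of a finite group separate its orbits, so the characters given by $x\pm iy$ differ by some $g\in G$. Comparing their moduli gives $gy=-y$. On the span of $\Lambda$, the element $g$ acts through $G/N$ and so has odd order. Therefore $y=0$.

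Thus $\operatorname{Hom}(A,\mathbb R)$ is the image of $\mathbb T^b$, and Schmüdgen's theorem applies. ∎

**Lemma 8.** *If $q$ is a vector trigonometric polynomial with $\|q(x)\|\equiv1$, some re-uploading circuit satisfies $C(x)|0\rangle=|0\rangle|q(x)\rangle$ exactly.*

*Proof.* We use a linear combination of unitaries [13]. Let $\sigma=\sum_\xi\|\hat q(\xi)\|$, where $\xi$ runs over the support. Prepare an index register in the state $\sum_\xi(\|\hat q(\xi)\|/\sigma)^{1/2}|\xi\rangle$. Controlled on $\xi$, prepare $\hat q(\xi)/\|\hat q(\xi)\|$ and apply the phase $e^{-i\xi\cdot x}$. Then undo the index preparation.

The component with index $|0\rangle$ is $q(x)/\sigma$, whose norm is independent of $x$. One more flag qubit lowers this norm to $\sin\frac{\pi}{4l+2}$ for an integer $l$. Then $l$ rounds of amplitude amplification [14] produce the state exactly. ∎

Inverse and controlled encoding layers are again diagonal encoding layers. A Hadamard test therefore turns the real or imaginary part of any circuit amplitude into a QFM output, using one more qubit.

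In particular, **every real trigonometric polynomial with $|F|\le1/2$ is a QFM output.** Indeed, Lemma 7 for the trivial group completes $F$ to a polynomial unit vector, and Lemma 8 prepares that vector.

We will also use the following fact. For a complex polynomial $X$ and any set $\mathcal E$, one of $\operatorname{Re}X$ and $\operatorname{Im}X$ has power at least $P_X[\mathcal E]/4$ on $\mathcal E$.

## Appendix B: Exact decay rate

**Lemma 9 (Tensorization).** *Let $w:\mathcal O\to[0,\infty)$ and $M=\max_{\mu\in\mathcal C}\sum_ow(o)\mu(o)$. Every Hilbert-valued $G^m$-invariant polynomial $F$ of bandwidth $L$ satisfies*
$$\sum_\omega\|\hat F(\omega)\|^2\prod_{j=1}^mw([\omega_j])\le M^m\sup_x\|F(x)\|^2 .$$

*Proof.* Write $F=\sum_{\xi\in Q}F_\xi(x')e^{-i\xi\cdot x_m}$ with $x'=(x_1,\dots,x_{m-1})$. The polynomial $F'=\bigoplus_\xi w([\xi])^{1/2}F_\xi$ is $G^{m-1}$-invariant. Applying the definition of $M$ at each fixed $x'$ gives $\sup\|F'\|^2\le M\sup\|F\|^2$. Induction on $m$ completes the proof. ∎

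*Proof of Theorem 2.* The set $\mathcal C$ contains a strictly positive vector, so a minimizer $\mu^*$ in Eq. (1) is positive on the support of $\tau$. Put $w=\tau/\mu^*$ on that support and $w=0$ elsewhere. Differentiating from $\mu^*$ toward any $\mu\in\mathcal C$ gives $\sum_ow(o)\mu(o)\le1$. On type $\tau$ we have $\prod_jw([\omega_j])=e^{mI(\tau)}$, so Lemma 9 gives the upper bound.

For the lower bound, choose $q$ with $\mu_q=\mu^*$. Let
$$X(x)=\langle v,\,q(x_1)\otimes\dots\otimes q(x_m)\rangle,$$
where $v$ is a standard complex Gaussian vector. Inner products are linear in the second argument. The polynomial $X$ is invariant and has bandwidth $L$.

The number $n_\tau$ of length-$m$ words with empirical distribution $\tau$ over an alphabet of size $a$ satisfies [15]
$$n_\tau\prod_o\tau(o)^{m\tau(o)}\ge(m+1)^{-a}. \tag{2}$$
Hence $Z=P_X[\text{type }\tau]$ has mean
$$\mathbb EZ=n_\tau\prod_o\mu^*(o)^{m\tau(o)}\ge(m+1)^{-|\mathcal O|}e^{-mI(\tau)}.$$
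Since $Z$ is a positive semidefinite Hermitian form in $v$, we have $\mathbb EZ^2\le2(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $Z\ge\mathbb EZ/2$ with probability at least $1/8$.

We bound $\sup|X|$ by the Salem–Zygmund argument [16]. By Bernstein's inequality, it is at most twice the maximum over a uniform grid of $(7Lbm)^{bm}$ points. At each point, $\Pr(|X|>t)\le e^{-t^2}$. Thus $\sup|X|\le C'm$ with probability at least $15/16$, where $C'=C'(b,L)$.

Fix $v$ for which both events occur. By Appendix A, the real or imaginary part of $X/(2C'm)$ is a model with the required power. ∎

## Appendix C: Growth of populated orbits

### 1. Proof of Theorem 3(a)

We first show that an admissible $q$ with $\|q\|\equiv1$ has spectrum in $\Lambda$. Let $W$ be the real span of its spectrum, which is $G$-stable. Suppose that an element of 2-power order acts nontrivially on $W$. Some power $g$ of it then acts on $W$ as a nontrivial involution, with eigenspaces $W_+$ and $W_-\ne0$.

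The entire function $z\mapsto\langle q(\bar z),q(z)\rangle$ equals $1$ on $\mathbb R^b$, and hence everywhere. For $x\in W_+$, $v\in W_-$, and real $t$, invariance gives $q(x+itv)=q(x-itv)$. Therefore
$$\Big\|\sum_\xi\hat q(\xi)\,e^{-i\xi\cdot x}\,e^{t\,\xi\cdot v}\Big\|=1 .$$
Boundedness for all real $t$ forces $\sum_{\xi\cdot v=\lambda}\hat q(\xi)e^{-i\xi\cdot x}=0$ on $W_+$ for every $\lambda\ne0$.

Choose $v$ generically, so that $\xi\cdot v$ distinguishes the distinct $W_-$ components of the spectrum from one another and from zero. Frequencies with the same value of $\xi\cdot v$ then have distinct $W_+$ components. Linear independence of characters gives $\hat q(\xi)=0$ whenever $\xi\notin W_+$. This contradicts $W_-\neq0$, so $N$ fixes the spectrum.

The sum in Eq. (1) is nonnegative and lower semicontinuous in $(\tau,\mu)$. It vanishes only if $\mu=\tau$, which requires $\|q\|\equiv1$. By compactness, $I$ is bounded away from zero on the distributions that give mass at least $\eta$ to orbits outside $\Lambda$. Summing Theorem 2 over at most $(m+1)^{|\mathcal O|}$ types proves the first bound.

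A frequency with $l$ blocks outside $\Lambda$ has orbit size at most $r^m|G|^l$. The second bound follows by applying the first with a smaller $\eta$. ∎

### 2. Proof of Theorem 3(b)

If $r=1$, a constant model suffices. Otherwise let $G_0$ be the kernel of the action on $\Lambda$. A generic $\nu\in\Lambda$ has stabilizer $G_0$, so $r=|G/G_0|$. Put $p=\phi_{[\nu]}/2$.

By Lemma 7, $3/4-|p|^2=\sum_iu_i^2$ with $u_i\in A$. Thus $q=(1/2,p,u_1,u_2,\dots)$ is an invariant unit vector with spectrum in $\Lambda$. Let $C(x)$ prepare it as in Lemma 8, on a qubit register of dimension $D\ge4$. Suppressing the zero ancillas, we have
$$R(x)=C(x)\big(\mathbb 1-2|0\rangle\langle0|\big)C(x)^\dagger=\mathbb 1-2|q(x)\rangle\langle q(x)| .$$
This unitary is exactly $G$-invariant, even though $C(x)$ need not be.

Apply $R(x_j)$ a total of $t$ times for each block $j$, all on the same register. Insert independent Haar unitaries before, between, and after these gates. Let $X(x)$ be the amplitude from $|0\rangle$ to $|0\rangle$. It is $G^m$-invariant for every choice of the unitaries, and its bandwidth does not depend on $m$.

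Repeated use of $\mathbb E\,VYV^\dagger=\operatorname{Tr}(Y)\mathbb 1/D$ gives
$$\mathbb E\,X(x)\overline{X(y)}=\frac1D\prod_jK(x_j,y_j)^t,$$
where
$$K(x,y)=\frac{\operatorname{Tr}R(x)R(y)}D=1-\frac4D\big(1-|\langle q(x),q(y)\rangle|^2\big)\in[0,1].$$
Taking Fourier coefficients shows that $\mathbb E|\hat X(\omega)|^2=D^{-1}\prod_j\pi_t(\omega_j)$. The case $m=1$ and Parseval's identity show that $\pi_t$ is a probability distribution on $\Lambda$ and that
$$\pi_t\{\xi:g\xi=\xi\}=\mathbb E_{x,u}\,K(x,\,x+u-gu)^t, \tag{3}$$
with $x,u$ uniform on $\mathbb T^b$.

The first component of $q$ is a nonzero constant, so $K(x,y)=1$ implies $p(x)=p(y)$. For $g\notin G_0$, the trigonometric polynomial $p(x+u-gu)-p(x)$ is not identically zero, and so it is nonzero almost everywhere. By dominated convergence, Eq. (3) tends to zero as $t\to\infty$.

Choose $t$ so that orbits of size less than $r$ have $\pi_t$-probability at most $\eta/2$. Markov's inequality gives
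$$\mathbb E\,P_X\big[\,|[\omega]|\ge r^{(1-\eta)m}\big]\ge\frac1{2D}.$$
Fix unitaries attaining at least this value. A Hadamard test for the better of $\operatorname{Re}X$ and $\operatorname{Im}X$ uses $n=\log_2(2D)$ qubits and has power at least $1/(8D)=2^{-n-2}$. ∎

## Appendix D: Condensation

In this appendix, $\tau$ denotes the empirical distribution of $\omega_1,\dots,\omega_m$ on $Q$ itself. Define
$$J(\tau)=\min_p\big\{\delta(p)+\Delta(p,\tau)^2\big\},\qquad \Delta(p,\tau)^2=\sum_{\xi\in Q}\big(\sqrt{\tau(\xi)}-|\hat p(\xi)|\big)^2,$$
where $p$ ranges over admissible *scalar* polynomials. The following reduction to one block is in the spirit of the postselection technique [17].

**Lemma 10.** *Every $F\in\mathcal M(G^m\rtimes S_m,L)$ has power at most $(m+1)^{|Q|}e^{-mJ(\tau)}$ on the frequencies with empirical distribution $\tau$.*

*Proof.* Expanding $\Delta^2$ shows that
$$\Gamma:=\max_p\sum_\xi\sqrt{\tau(\xi)}\,|\hat p(\xi)|=1-J(\tau)/2 .$$
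Let $v\in\mathbb C^Q$ satisfy $|v_\xi|=\sqrt{\tau(\xi)}$. On $G$-invariant scalar polynomials with spectrum in $Q$, the functional $p\mapsto\sum_\xi v_\xi\hat p(\xi)$ has norm at most $\Gamma$ with respect to the supremum norm. Applying it to one block at a time gives
$$\Big|\sum_\omega\hat F(\omega)\prod_jv_{\omega_j}\Big|\le\Gamma^m .$$

By permutation invariance, the $n_\tau$ frequencies with distribution $\tau$ share one coefficient $c_\tau$. Extracting the monomial $\prod_\xi v_\xi^{m\tau(\xi)}$ by integration over the phases of $v$ yields
$$n_\tau|c_\tau|\prod_\xi\tau(\xi)^{m\tau(\xi)/2}\le\Gamma^m .$$
Squaring and using Eq. (2) gives $n_\tau|c_\tau|^2\le(m+1)^{|Q|}\Gamma^{2m}$. Finally, $\Gamma^2\le e^{-J(\tau)}$. ∎

*Proof of Theorem 4.* If $J(\tau)=0$, then $\tau=|\hat p|^2$ with $|p|\equiv1$. Such a $p$ is a unit in the ring of Laurent polynomials, hence a monomial. Its frequency is $G$-fixed because $p$ is invariant.

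The continuous function $J$ therefore has a positive minimum on the distributions that give mass at most $1-\eta$ to every $G$-fixed vector. Summing Lemma 10 over at most $(m+1)^{|Q|}$ distributions proves the theorem. ∎

## Appendix E: Exact tail

We use the classical Butterworth polynomial
$$H(t)=\prod_{l=1}^L(1-\zeta_lt),\qquad\zeta_l=e^{i\pi(2l-1)/(2L)} .$$
Its zeros lie in the open lower half-plane, and $H'(0)=-i/s$. If $\bar H$ has the conjugate coefficients, then $H(t)\bar H(t)=1+t^{2L}$.

In the next two lemmas we write $\rho=(\delta/2)^{1/(2L)}$, so that $2\rho^2/s^2=\kappa\delta^{1/L}$.

### 1. Upper bound for permutations

**Lemma 11.** *Fix $L$. Uniformly over scalar trigonometric polynomials $p$ of degree at most $L$ with $|p|\le1$, as $\delta=\delta(p)\to0$,*
$$\min_a\sum_{n\ne a}|\hat p(n)|^2\le(\kappa+o(1))\,\delta^{1/L}.$$

*Proof.* If $\delta=0$, then $p$ is a monomial. Otherwise, with $z=e^{-ix}$, write $h=1-|p|^2=\sum_{|n|\le2L}h_nz^n$. Since $h\ge0$, we have $|h_n|\le h_0=\delta$. Averaging over rotations by $2L$-th roots of unity leaves $\delta+2\operatorname{Re}(h_{2L}z^{2L})\ge0$. Hence $|h_{\pm2L}|\le\delta/2=\rho^{2L}$.

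Every sequence with $\delta\to0$ therefore has a subsequence along which the polynomial $t^{2L}(1-h(\rho t))$ converges coefficientwise to $t^{2L}-\lambda$, with $|\lambda|\le1$. It suffices to treat such a subsequence. By Hurwitz's theorem, $z^{2L}(1-h(z))$ has zeros $\rho t_1,\dots,\rho t_{2L}$, where the $t_i$ converge to the roots of $t^{2L}=\lambda$.

Regard $z^Lp(z)$ as having $2L$ zeros on the Riemann sphere. The zeros of $z^{2L}(1-h)$ are these zeros together with their reflections in the unit circle. Each such pair has at most one member in the open disc, so each pair accounts for exactly one $\rho t_i$. Thus, for some index set $T$ and integer $a$,
$$p(z)=c\,z^a\prod_{i\in T}(1-\rho t_i/z)\prod_{i\notin T}(1-\rho\bar t_iz),\qquad|c|\to1 .$$
The power away from $a$ is
$$\rho^2\Big(\Big|\sum_{i\in T}t_i\Big|^2+\Big|\sum_{i\notin T}t_i\Big|^2\Big)+o(\rho^2).$$
A subset sum of the $2L$-th roots of unity has modulus at most $1/s$, because its projection in any direction is maximized by $L$ consecutive roots. The power is therefore at most $(2/s^2+o(1))\rho^2$. ∎

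Now fix $L\ge2$, take $G$ trivial, and let $\alpha=k/m\to0$. A frequency with $\operatorname{wt}\ge k$ has $\max_\xi\tau(\xi)\le1-\alpha$. Let $p$ attain $J(\tau)$, and suppose that $J(\tau)\le(\alpha/\kappa)^L$. Then $\delta\to0$ and $\Delta=o(\sqrt\alpha)$. The triangle inequality and Lemma 11 give
$$\sqrt\alpha\le\Delta+\big[(\kappa+o(1))\delta^{1/L}\big]^{1/2}.$$
So in every case $J(\tau)\ge(1-o(1))(\alpha/\kappa)^L$. Since $m(\alpha/\kappa)^L=(k/k_*)^L$, Lemma 10 yields
$$P_F[\operatorname{wt}\ge k]\le(m+1)^{4L+2}\exp\!\big[-(1-o(1))(k/k_*)^L\big].$$
This is the upper bound in Theorem 5(a) for $S_m$.

### 2. Upper bounds for sign flips

**Lemma 12.** *Let $q$ be admissible for $G=\{\pm1\}$, and let $V=\sum_{n\ne0}\|\hat q(n)\|^2$. Then $V\le9\kappa\delta^{1/L}$. If $\rho\le1/4$, then*
$$V\le(1+4\rho^2)(1+2\pi\rho)^2\,\kappa\delta^{1/L}.$$

*Proof.* Regard $q$ as a polynomial of degree at most $L$ in $y=\cos x$. By the Fejér–Riesz theorem, the even nonnegative function $1-\|q\|^2$ equals $|A_0(e^{ix})|^2$ for a real polynomial $A_0$ of degree at most $2L$. Separating the real and imaginary parts of $e^{-iLx}A_0(e^{ix})$ gives
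$$1-\|q(y)\|^2=\sigma(y)^2+(1-y^2)\Big(\sum_{n=1}^L\psi_nU_{n-1}(y)\Big)^2,\qquad\sum_n\psi_n^2\le2\delta .$$
Here $\sigma$ is a real polynomial, the $\psi_n$ are real, and $U_{n-1}(\cos x)=\sin nx/\sin x$. The identity holds for all real $y$.

For $|y|=\cosh t>1$, the Cauchy–Schwarz inequality gives
$$\|q(y)\|^2-1\le2\delta\sum_{n=1}^L\sinh^2nt\le\frac\delta2(e^t+e^{-t})^{2L}=(2\rho y)^{2L}.$$
Hence $\|q(y)\|\le|E(y)|$ on all of $\mathbb R$, where $E(y)=H(2\rho y)$. If $\rho=0$, then $q$ is constant, so assume $\rho>0$.

Bernstein's comparison argument [18] transfers this bound to derivatives. Let $p=\langle v,q\rangle$ for a unit vector $v$. By the maximum principle, $|p/E|\le1$ on the closed upper half-plane, including infinity. For $|\lambda|>1$, the polynomial $p-\lambda E$ therefore has degree $L$ and all its zeros below the real axis. By the Gauss–Lucas theorem, neither $p'-\lambda E'$ nor $E'$ has a real zero. Thus $|p'|\le|E'|$ on $\mathbb R$, and so $\|q'\|\le|E'|$ there. Parseval's identity now gives
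$$V\le\mathbb E_x\big[\sin^2x\,\|q'(\cos x)\|^2\big]\le2\rho^2\max_{-2\rho\le t\le2\rho}|H'(t)|^2 .$$

Suppose $\rho\le1/4$. On this interval $|H|^2\le1+4\rho^2$. Since $Ls\le\pi/2$, we also have
$$\Big|\frac{H'(t)}{H(t)}\Big|\le\frac1s+\frac{L|t|}{1-|t|}\le\frac{1+2\pi\rho}s .$$
This proves the second claim, whose prefactor is less than $9$. If $\rho>1/4$, then $V\le1\le8\cdot2\rho^2/s^2$. ∎

Apply Lemma 9 with weight $1$ on the zero frequency and $1+u$ on all others, where $u>0$. Using $\log(1+u)\ge u/(1+u)$, we obtain
$$\log P_F[\operatorname{wt}\ge k]\le m\max_q(uV-\delta)-\frac{uk}{1+u}. \tag{4}$$
This covers $B_m$ as well, since $\mathbb Z_2^m\subset B_m$.

For Theorem 5(c), we may assume $k\le m$. Put $\beta=k/(20\kappa m)$ and $u=\beta^{L-1}/(9\kappa)\le1/9$. Since $\delta^{1/L}\le\beta+\delta\beta^{1-L}$, Lemma 12 gives $uV-\delta\le\beta^L$. Also $uk/(1+u)\ge2m\beta^L$. So Eq. (4) is at most $-m\beta^L=-(k/(20k_*))^L$.

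For Theorem 5(a), fix $\kappa'>\kappa$. Put $\beta=k/(\kappa'm)$ and $u=L\beta^{L-1}/\kappa'$, so that $u\to0$. By Lemma 12, there is $\delta_0>0$ with $V\le\kappa'\delta^{1/L}$ whenever $\delta\le\delta_0$. In this range, the tangent bound
$$\delta^{1/L}\le(1-1/L)\beta+\delta\beta^{1-L}/L$$
gives $uV-\delta\le(L-1)\beta^L$. For $\delta>\delta_0$, we eventually have $uV-\delta\le u-\delta_0<0$. Thus Eq. (4) is at most $-(1-o(1))m\beta^L$. Letting $\kappa'\downarrow\kappa$ proves the upper bound.

### 3. Extremal circuits

For a free parameter $\rho>0$, consider the Chebyshev filter polynomial
$$p_\rho(x)=\frac{H(\rho e^{ix})\,H(\rho e^{-ix})}{1+\rho^{2L}} .$$
It is even and has degree $L$. The identity $H\bar H=1+t^{2L}$ gives
$$|p_\rho(x)|=\frac{|1+\rho^{2L}e^{2iLx}|}{1+\rho^{2L}}\le1,\qquad \mathbb E_x|p_\rho|^2\ge e^{-2\rho^{2L}} .$$

Generalized quantum signal processing [19] represents any complex trigonometric polynomial of degree at most $L$ and modulus at most $1$ as
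$$\langle0|V_0R_Z(x)V_1\cdots R_Z(x)V_{2L}|0\rangle,\qquad V_i\in U(2).$$
Cut this product in the middle and use $R_Z(-x)=XR_Z(x)X$, with $X$ the Pauli matrix. This gives $p_\rho(x)=\langle\psi_0(x)|\psi_1(x)\rangle$, where each state is prepared with $L$ rotations $R_Z(x)$.

Use one qubit for each variable. Let one further qubit in $|+\rangle$ select the trainable gates of $\psi_0$ or $\psi_1$ on all of them. The encoding gates need no control. Measuring Pauli $X$ or $Y$ on the extra qubit gives the real or imaginary part of
$$\Phi(x)=\prod_{j=1}^mp_\rho(x_j).$$
Both parts are $B_m$-invariant and have real Fourier coefficients. Their powers therefore add to that of $\Phi$ at every frequency.

The total power of $\Phi$ is at least $e^{-2m\rho^{2L}}$. After normalization, the number of nonzero coordinates is binomial with parameters $m$ and
$$\alpha_\rho=1-\frac{|\hat p_\rho(0)|^2}{\mathbb E|p_\rho|^2}.$$
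For fixed $L$ we have $p_\rho=1-(2i\rho/s)\cos x+O(\rho^2)$, so $\alpha_\rho\sim2\rho^2/s^2$ as $\rho\to0$.

Choose $\rho\to0$ with $m\alpha_\rho=k+k^{2/3}$. By Chebyshev's inequality, the binomial variable lies in $[k,m/2]$ with probability $1-o(1)$. The two definitions of weight agree in this range. Finally, $2m\rho^{2L}=(1+o(1))(k/k_*)^L$. This proves Theorem 5(b) and the lower bound in Theorem 5(a). ∎

### 4. Proof of Corollary 6

Below the threshold,
$$\frac{\alpha m}{20k_*}\ge\frac{\alpha\,m^{1/L}}{40L^2}\to\infty,$$
so Theorem 5(c) applies.

Above the threshold, it suffices to take $L=\lceil(\frac12+\varepsilon)\log m/\log\log m\rceil$. Let $j_0$ be the first positive zero of the Bessel function $J_0$, and use the preceding circuit with $\rho=j_0s/2=\Theta(1/L)$. Then $m\rho^{2L}=m^{-2\varepsilon+o(1)}$, so the total power of $\Phi$ tends to $1$.

Since $\log H(t)=-it/s+O(L|t|^2)$ for $|t|\le1/2$, we have $p_\rho(x)\to e^{-ij_0\cos x}$ uniformly. Hence $\hat p_\rho(0)\to J_0(j_0)=0$ and $\alpha_\rho\to1$. The real or imaginary part of $\Phi$ therefore has power at least $\frac12-o(1)$ on $\operatorname{wt}\ge\alpha m$. ∎
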